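# Sharp Iteration Exponents for Relaxed CQ Methods with Stored Half-spaces and Outputs of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Relaxed CQ methods for the split feasibility problem with multiple output sets linearize all output constraints at one common point per round. Recent variants keep old half-spaces in order to converge faster. We determine, up to logarithmic factors, how fast a method of this kind can be in a real Hilbert space when the $m$ outputs have a fixed dimension $d$. The constraint functions are convex and Lipschitz. The operators and the input set are known, as are bounds on the Lipschitz constants and on the norm of a solution. Only rounds of linearization are counted.

We give a randomized method with stored half-spaces that converges strongly, almost surely, to the minimum-norm solution. It reaches constraint violation $\varepsilon$ in an expected number $\varepsilon^{-\theta_d}\,\mathrm{polylog}(m/\varepsilon)$ of rounds, where
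$$\theta_1,\theta_2,\theta_3,\theta_4,\theta_5,\theta_6,\ldots=0,\ \tfrac25,\ \tfrac12,\ \tfrac{10}{17},\ \tfrac{22}{35},\ \tfrac{13}{20},\ldots$$
is an explicit sequence increasing to $2/3$. For every $d\ge2$, we prove that each randomized common-point method, whatever it stores, needs at least a constant times $\varepsilon^{-\theta_d}$ rounds on some instance with $m$ polynomial in $1/\varepsilon$.

**Keywords:** Split feasibility problem; Multiple output sets; Half-space relaxation; Oracle complexity; Strong convergence

**MSC:** 47J25; 65K05; 68Q25; 90C25

## 1. Introduction

Consider real Hilbert spaces $H,H_1,\dots,H_m$, bounded linear operators $F_j:H\to H_j$, and closed convex sets $C\subseteq H$ and $Q_j\subseteq H_j$. The split feasibility problem with multiple output sets (SFPMOS) of Reich et al. [21] asks for a point of
$$\Omega:=C\cap\bigcap_{j=1}^mF_j^{-1}(Q_j).\tag{1.1}$$
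The case $m=1$ is the split feasibility problem of Censor and Elfving [10]. A version with several sets and one operator, motivated by radiation therapy, appeared in [11].

For $m=1$, the basic method is Byrne's CQ algorithm [7],
$$u_{t+1}=P_C\big(u_t-\lambda F^*(I-P_Q)Fu_t\big).\tag{1.2}$$
Exact projections are often unavailable. When $Q_j=\{y:q_j(y)\le0\}$ with $q_j$ convex, one may follow Fukushima [15] and Yang [25] and replace $Q_j$ by the half-space
$$Q_j^t=\{y:q_j(F_ju_t)+\langle\eta_j^t,y-F_ju_t\rangle\le0\},\qquad\eta_j^t\in\partial q_j(F_ju_t).\tag{1.3}$$
López et al. [17] supplied a self-adaptive stepsize for this relaxed method. Yu and Wang [26] proposed to keep the preceding half-space as well.

Taddele and Sriwongsa [22] carried this idea over to several input and output sets. For one input set, relaxed to half-spaces $C^t$, their scheme reads
$$u_{t+1}=P_{C^t\cap C^{t-1}}\Big((1-\sigma_t)\Big(u_t-\tau_t\sum_{j=1}^m\beta_jF_j^*\big(I-P_{Q_j^t\cap Q_j^{t-1}}\big)F_ju_t\Big)\Big).\tag{1.4}$$
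They proved strong convergence to the minimum-norm solution. The purpose of the stored half-spaces is acceleration, and the evidence for it in [22] is numerical.

All these relaxed schemes learn about the output sets in the same way. They choose one point $u\in H$ and linearize every $q_j$ at $F_ju$. We call this a *round*, and we call any method built on such rounds a *common-point method*.

If the spaces $H_j$ are arbitrary, the classical lower bound for nonsmooth convex minimization [18] applies. Order $\varepsilon^{-2}$ rounds are then needed to reach violation $\varepsilon$, and memory cannot improve this order. In many models, however, the input space is large while each output is small. Examples are a dose bound in one voxel, a tolerance region for one complex measurement, and a bound on an image gradient at one pixel.

**Question 1.1.** Let $H$ be an arbitrary real Hilbert space, and let the outputs have a fixed dimension $d$. What is the best rate that a common-point method can obtain from its stored half-spaces? Can this rate be attained together with strong convergence to the minimum-norm solution?

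We answer both parts for Lipschitz constraint functions, up to logarithmic factors. Put
$$\Gamma_1=0,\qquad\Gamma_2=1,\qquad\Gamma_d=\sum_{s=2}^{d-1}\frac{s!}{2^{s-2}}\quad(d\ge3),\qquad\theta_d=\frac{2\Gamma_d}{3\Gamma_d+2}.\tag{1.5}$$
Assume that $C$ and the $F_j$ are known. Assume also that the problem is scaled so that $\|F_j\|\le1$, each $q_j$ is 1-Lipschitz, and some solution has norm at most 1. Our results are as follows.

(1) A randomized method based on projections onto $C$ intersected with the stored half-spaces reaches violation $\varepsilon$ in an expected number $O\big(\varepsilon^{-\theta_d}\log^{2d+7}(4m/\varepsilon)\big)$ of rounds. The constant depends only on $d$.

(2) The same method converges strongly to the minimum-norm solution with probability one.

(3) For each $d\ge2$, every randomized common-point method needs at least $c_d\,\varepsilon^{-\theta_d}$ rounds on some instance with $C=H$ and $m\le\varepsilon^{-33d}$, provided $\varepsilon$ is small. This holds even with unlimited memory and computation.

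Thus, for $d\ge2$ and polynomially many sets, the optimal worst-case violation after $n$ rounds is $n^{-3/2-1/\Gamma_d}$, up to logarithms. It is $n^{-5/2}$ for planar outputs, $n^{-2}$ for $d=3$, and $n^{-17/10}$ for $d=4$.

The cost of the projections is not counted in these bounds. Unlike (1.4), our method needs the scaling above and stores more than two half-spaces per set. The rates concern the constraint violation, not the distance to the limit.

Several ingredients have precedents. Projecting a fixed point onto accumulated half-spaces is the shrinking projection idea [23], and Pang [20] studied rates for related Haugazeau-type methods. Separate cutting-plane models for separate functions are used in [4, 12]. Linearizing between a good point and the solution of the relaxation is the in-out strategy of [3], and random perturbations are familiar from smoothing [14].

The closest complexity results known to us are due to Carmon et al. [8, 9], who obtained the exponent $2/3$ by ball acceleration. For the maximum of $m$ black-box convex functions, they showed that the leading term in $m$ of the number of individual evaluations is $m\varepsilon^{-2/3}$, up to logarithms. Result (1) gives a smaller exponent for every fixed $d$ when the linear maps are known. Dong et al. [13] exploit low-dimensional components through sequential queries to individual components at separately chosen points, which is a different model. Our lower bound uses pointer chasing [19], together with a known function that shields hidden affine pieces, as the wall function of [6] does.

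Sect. 2 fixes the model and collects auxiliary facts. Sect. 3 presents the method and proves (1) and (2). Sect. 4 constructs the examples that prove (3).

## 2. Preliminaries

We use the following conventions.

- The integer $d\ge1$ is fixed and $H_j=\mathbb R^d$. Constants in $O(\cdot)$ depend only on $d$.
- $P_S$ is the metric projection onto $S$, and $a^+=\max\{a,0\}$.
- $g_j(u)=q_j(F_ju)$ and $\operatorname{res}(u)=\max_jg_j(u)$.
- $u^*=P_\Omega0$ is the minimum-norm solution.

**Definition 2.1.** An instance of (1.1) with $Q_j=\{q_j\le0\}$ is *normalized* if each $q_j:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz, $\|F_j\|\le1$, $\Omega\ne\emptyset$ and $\|u^*\|\le1$. An *$\varepsilon$-solution* is a point $u\in C$ with $\operatorname{res}(u)\le\varepsilon$.

**Definition 2.2.** A *common-point method* is given $H$, $C$ and $F_1,\dots,F_m$. In each round it *queries* one point $u\in H$. It then receives, for every $j$, the value $q_j(F_ju)$ and a subgradient $\eta_j\in\partial q_j(F_ju)$. The queries and the output may depend in any way on earlier answers and on random choices.

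A query at $u$ yields, for every $j$, the *cut*
$$\ell(w)=q_j(F_ju)+\langle\eta_j,F_jw-F_ju\rangle.$$
It satisfies $\ell\le g_j$ and $\ell(u)=g_j(u)$. The set $\{\ell\le0\}$ is the inverse image under $F_j$ of the half-space (1.3).

**Lemma 2.3.** *(see [2]) If $S\subseteq H$ is non-empty, closed and convex, then $\|w-P_S0\|^2\le\|w\|^2-\|P_S0\|^2$ for all $w\in S$.*

**Lemma 2.4.** *(see [1]) The following hold in dimension $n$.*

*(1) (John) Every convex body contains an ellipsoid with at least $n^{-n}$ times its volume.*

*(2) (Auerbach) Every normed space has a basis of unit vectors whose coordinate functionals have norm 1.*

*(3) A $\delta$-separated subset of the unit ball of a normed space has at most $(1+2/\delta)^n$ elements.*

**Lemma 2.5.** *(see [5, 16, 24]) Let $\mathcal S$ be a class of sets of VC dimension $V\ge1$, and draw $n$ independent points from a distribution $\mu$. There is an absolute constant $c$ for which the following hold.*

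*(1) If $\beta,\pi\in(0,1)$ and $n\ge c\beta^{-1}\big(V\log(2/\beta)+\log(2/\pi)\big)$, then with probability at least $1-\pi$ every $S\in\mathcal S$ with $\mu(S)\ge\beta$ contains a sample point.*

*(2) The empirical distribution $\mu_n$ satisfies $\mathbb E\sup_{S\in\mathcal S}|\mu_n(S)-\mu(S)|\le c\sqrt{V/n}$.*

We apply this to two classes. Ellipsoids in $\mathbb R^d$ have VC dimension $O(1)$. Intersections of at most $2d$ half-spaces in $\mathbb R^D$ have VC dimension $O(D)$.

The numbers $\Gamma_d$ enter through the next lemma.

**Lemma 2.6.** *Let $a\ge0$ and $z_1\ge\dots\ge z_d\ge0$, and put $G_i=\sum_{l>i}(z_i-z_l)$. If $z_{i-1}\le a+G_i/2$ for $2\le i\le d$, then $G_1\le\Gamma_da$.*

*Proof.* The case $d=1$ is trivial. For $1\le s\le d-1$, let
$$\delta_s=z_{d-s}-z_{d-s+1},\qquad R_s=a+\tfrac12G_{d-s+1}-z_{d-s+1}.$$
The hypotheses say that $0\le\delta_s\le R_s$. Since $G_{d-s}=G_{d-s+1}+s\delta_s$, we have
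$$G_1=\sum_{s=1}^{d-1}s\delta_s,\qquad R_1\le a,\qquad R_{s+1}=R_s+(s/2-1)\delta_s.$$
This settles $d=2$. For $d\ge3$ we get $R_2\le a-\delta_1/2$, and $R_{s+1}\le(s/2)R_s$ for $s\ge2$. Hence $s\delta_s\le R_2\,s!/2^{s-2}$ for $s\ge2$. Therefore $G_1\le\delta_1+\Gamma_d(a-\delta_1/2)\le\Gamma_da$, because $\Gamma_d\ge2$. ∎

## 3. The Algorithm and its convergence analysis

In this section the instance is normalized. For each $j$, choose a $d$-dimensional subspace $E_j\subseteq H$ containing the range of $F_j^*$, and let $E=E_1+\dots+E_m$. If $\dim H<d$, we use $\dim H$ in place of $d$, which only improves the bounds.

We first describe a procedure that halves the violation. Given $\varepsilon\in(0,1]$, put
$$L=\log(4m/\varepsilon),\qquad\gamma=\frac1{C_1L^{d+2}},\qquad K=\frac{C_2}\gamma,\qquad J=\lceil C_3L\rceil.$$
Here $C_1,C_2,C_3$ are sufficiently large constants that depend only on $d$, and $C_3$ is chosen last. Let $T$ be the least power of two with
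$$T\ge\max\big\{K,\ (20/(\gamma\varepsilon))^{\theta_d}\big\}.\tag{3.1}$$

The procedure generates points $u_t$, weights $\omega_t$, and weighted averages $x_t$ of total mass $M_t$. For $k\in\{1,2,4,\dots,T\}$ we use two terms.

- A *$k$-epoch* is a maximal run of consecutive steps $t$ on which $\lfloor T\|u_t\|^2/k\rfloor$ is constant.
- A *$k$-burst at step $t$* is the following group of rounds. For each integer power of two $\sigma\in[\varepsilon/T,2]$, draw $Jk$ new independent standard Gaussian vectors $\xi$ in $E$, and query the points $x_t+\sigma\xi/M_t$.

---

**Algorithm 1:** Halving the violation for the SFPMOS (1.1)

**Step 0.** Take $x\in C$ with $\|x\|\le\|u^*\|$ and $\operatorname{res}(x)\le\varepsilon$. Set $x_0=x$ and $M_0=1$, and make a $T$-burst at step 0. The cuts from all queries are stored. Set $t=1$.

**Step 1.** Compute $u_t=P_{D_t}0$, where
$$D_t=\{u\in C:\ell(u)\le0\text{ for all stored cuts }\ell\}.$$

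**Step 2.** For each integer power of two $\lambda\in[\varepsilon,2^{14}]$, query the point
$$\frac{M_{t-1}x_{t-1}+\lambda u_t}{M_{t-1}+\lambda}.$$

**Step 3.** Let $A_t$ be the total weight of the earlier steps in the 1-epoch of $t$. Set
$$\omega_t=\min\Big\{\frac1T,\ \frac{\gamma\varepsilon}2+\frac{A_t}K\Big\},\qquad M_t=M_{t-1}+\omega_t,\qquad x_t=\frac{M_{t-1}x_{t-1}+\omega_tu_t}{M_t}.$$

**Step 4.** For each $k\in\{1,2,4,\dots,T\}$, make a $k$-burst if $t$ is the first step of its $k$-epoch, or if the total weight of this epoch has at least doubled since the last $k$-burst.

**Step 5.** If $M_t\ge6$, return $x_t$. Otherwise increase $t$ by one and go to **Step 1**.

---

**Remark 3.1.** The sets $D_t$ decrease and contain $\Omega$. By Lemma 2.3,
$$\|u_t\|\le\|u^*\|,\qquad\|u_t-u^*\|\le1,\qquad\|u_t-u_s\|^2\le\|u_t\|^2-\|u_s\|^2\quad(s\le t).\tag{3.2}$$
Hence the number of $k$-epochs is at most $2T/k$, and two points of one $k$-epoch are within distance $\sqrt{k/T}$. Each 1-epoch lies inside a $k$-epoch. When $C=H$, Step 1 is a finite quadratic program.

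**Theorem 3.2.** *On a normalized instance, Algorithm 1 stops after $O(\varepsilon^{-\theta_d}L^{2d+6})$ rounds. It returns a point of $C$ with norm at most $\|u^*\|$. With probability at least $1/2$, this point is an $(\varepsilon/2)$-solution.*

*Proof.* The output is a convex combination of $x$ and the $u_t$, which gives the second assertion. We divide the rest of the proof into four parts.

**Part 1: the number of rounds and the random event.** At most $6T$ steps have $\omega_t=1/T$. Every other step multiplies the quantity $\gamma\varepsilon/2+A_t/K$, which is then below 1, by $1+1/K$. Each 1-epoch therefore contains $O(KL)$ such steps. So there are $O(TKL)$ steps in all, and Step 2 uses $O(TKL^2)$ rounds.

The weight of an epoch can double only $O(L)$ times, and a $k$-burst has $O(kL^2)$ rounds. Summing over the epochs and over the $O(L)$ values of $k$ gives $O(TL^4)$ rounds for the bursts. Since $T=O(L^{d+2}\varepsilon^{-\theta_d})$, the first assertion follows.

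Each vector $P_{E_j}\xi$ is standard Gaussian in $E_j$. Consider the following event.

> $(\mathcal E)$ For every $k$-burst, every scale $\sigma$ and every $j$, the $Jk$ points $P_{E_j}\xi$ meet every convex body in $E_j$ that lies in the ball of radius $2d+4$ about 0 and has volume at least $(4d)^{-d}/(2k)$.

By Lemma 2.4(1), such a body contains an ellipsoid whose Gaussian measure is at least a constant times $1/k$. The number of triples consisting of a burst, a scale and an index $j$ is at most $\exp(O(L))$. Lemma 2.5(1) and a union bound give $\mathbb P(\mathcal E)\ge1/2$ when $C_3$ is large. From now on we assume $\mathcal E$.

**Part 2: the invariant.** A *minorant* is an affine function $\ell$ with $\ell\le g_j$ for some $j$. Its gradient lies in $E_j$ and has norm at most 1. Moreover $\ell(x)\le\varepsilon$, and $\ell(u_t)\le1$ by (3.2). Define
$$V_t(\ell)=M_t\ell(x_t)=\ell(x)+\sum_{s\le t}\omega_s\ell(u_s),\qquad N_t(\ell)=\varepsilon+|\ell(x)|+\sum_{s\le t}\omega_s|\ell(u_s)|.$$
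We prove by induction on $t$ that
$$\sum_{s\le t}\omega_s\ell(u_s)^+\le\tfrac1{10}N_t(\ell)\quad\text{for every minorant }\ell.\tag{3.3}$$
This is trivial for $t=0$. Using the identity $b=2b^+-|b|$, we see that (3.3) implies
$$V_t(\ell)\le3\varepsilon-\tfrac45N_t(\ell).\tag{3.4}$$
At the last step $M_t\ge6$, so (3.4) gives $\operatorname{res}(x_t)\le\varepsilon/2$.

It remains to prove (3.3) at step $t$, assuming it at all earlier steps.

**Part 3: no single step contributes much.** We claim that
$$\omega_th(u_t)\le\gamma N_{t-1}(h)\quad\text{for every minorant }h.\tag{3.5}$$
Suppose that a minorant $h\le g_j$ violates (3.5), and put $W=N_{t-1}(h)\ge\varepsilon$. We will find convex sets that the bursts must have missed, and show that one of them is too large for this.

Since $h(u_t)\le1$, we have $\omega_t>\gamma\varepsilon$. Step 3 then gives $A_t\ge K\omega_t/2$. Set
$$\lambda=10\omega_t/\gamma,\qquad r=T^{-1/2},\qquad v=\min\{2r,\varepsilon/\lambda\}.$$
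Then $\lambda h(u_t)>10W$ and $10\varepsilon<\lambda\le10/C_2$.

Since $A_t>0$, for each $k$ there is a last step $\tau_k<t$ in the $k$-epoch of $t$ at which a $k$-burst was made. Let $\bar u^k$ be the weighted average of the points $u_s$ of this epoch with $s\le\tau_k$. By Step 4, their total weight is at least $A_t/2\ge K\omega_t/4$. By Remark 3.1, $\|\bar u^k-u_t\|\le r\sqrt k$.

*(a) A chain of subspaces.* Put $e=P_{E_j}(u_t-x)$, $U_0=\{0\}$ and $k_0=T$. For $i=1,2,\dots$, let $\rho_i=\operatorname{dist}(e,U_{i-1})\le2$. If $\rho_i<2r$, stop and set $n=i$. Otherwise let $k_i$ be the largest power of two with $2r\sqrt{k_i}\le\rho_i$, and set
$$f_i=P_{E_j}(\bar u^{k_i}-x),\qquad U_i=U_{i-1}+\mathbb Rf_i.$$
For $i<n$ we have
$$\|f_i-e\|\le\frac{\rho_i}2,\qquad\operatorname{dist}(f_i,U_{i-1})\ge\frac{\rho_i}2,\qquad\rho_{i+1}\le\frac{\rho_i}2,\qquad\frac{\rho_i^2}{8r^2}<k_i\le k_{i-1}.\tag{3.6}$$
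In particular $\dim U_i=i$, so $n\le d+1$. Put $\rho_l=0$ for $l>n$. For $1\le l\le d$, put
$$\bar\rho_l=\max\{\rho_l,v\},\qquad z_l=\log(\bar\rho_l/v),$$
and define $G_i$ as in Lemma 2.6.

Choose an orthonormal basis $b_1,\dots,b_d$ of $E_j$ such that $b_1,\dots,b_i$ span $U_i$ for $i<n$. If $n\le d$, choose it so that also $e\in U_{n-1}+\mathbb Rb_n$. For $p,l<n$ we have
$$|\langle e,b_p\rangle|\le\rho_p,\qquad|\langle f_l,b_p\rangle|\le\tfrac32\rho_p,\qquad|\langle f_p,b_p\rangle|\ge\tfrac12\rho_p,\tag{3.7}$$
and $\langle f_l,b_p\rangle=0$ if $l<p$.

*(b) A convex set for each level.* Fix $1\le i\le\min\{n,d\}$. Let
$$Z=\Big\{\alpha_0e+\sum_{i\le l<n}\alpha_lf_l+\zeta:\ 1\le\alpha_0\le2,\ \ 0\le\alpha_l\le1,\ \ \zeta\in E_j,\ \ \|\zeta\|\le v\Big\},$$
$$Y=(I-P_{U_{i-1}})Z+\{y\in U_{i-1}:\|y\|\le\bar\rho_i\}.$$
By (3.6), $Y$ lies in the ball of radius $(2d+4)\bar\rho_i$.

The set $Z$ contains a translate of the parallelepiped that has one edge for each $l=i,\dots,d$, as follows. The edge is $f_l$ if $l<n$, it is $e$ if $l=n$ and $\rho_n\ge v$, and it is $(v/d)b_l$ otherwise. These edges are triangular in the basis $(b_l)$. Hence
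$$\operatorname{vol}Y\ge(2d)^{-d}\,\bar\rho_i^{\,i-1}\prod_{l\ge i}\bar\rho_l=(2d)^{-d}\,\bar\rho_i^{\,d}\exp(-G_i).\tag{3.8}$$

A point of $Y$ is a point of $Z$ plus a vector of $U_{i-1}$. By (3.7), the $p$th coordinate of this vector has modulus at most $(2d+4)\rho_p$. Back substitution with (3.7) expresses the vector in terms of $f_1,\dots,f_{i-1}$, with coefficients bounded by a constant $B=B(d)\ge1$. Thus every point of $Y$ has the form
$$\alpha_0e+\sum_{1\le l<n}\alpha_lf_l+\zeta,\quad\text{where }1\le\alpha_0\le2,\ \ |\alpha_l|\le B,\ \ \alpha_l\ge0\text{ for }l\ge i,\ \ \|\zeta\|\le v.\tag{3.9}$$

*(c) A burst that misses this set.* If $i=1$, take the initial burst and put $s=0$. If $i\ge2$, take the latest of the bursts that define $\tau_{k_1},\dots,\tau_{k_{i-1}}$, and let $s$ be its step. In both cases it is a $k$-burst with $k\ge k_{i-1}$.

Suppose that one of its queries $x_s+\Delta/M_s$ satisfies $P_{E_j}\Delta\in\lambda Y$. By (3.9), every affine $\ell\le g_j$ satisfies
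$$\langle\nabla\ell,\Delta\rangle=\lambda\alpha_0\ell(u_t)+\beta_0\ell(x)+\sum_{1\le s'<t}\beta_{s'}\omega_{s'}\ell(u_{s'})+\lambda\langle\nabla\ell,\zeta\rangle,\tag{3.10}$$
with coefficients $\beta_{s'}$ that do not depend on $\ell$.

Each average $\bar u^{k_l}$ has total weight at least $K\omega_t/4=C_2\lambda/40$, and $\lambda\le10/C_2$. So all coefficients, including $\beta_0$, have modulus at most $40(d+2)B/C_2$. This is at most $1/2$ when $C_2$ is large. The averages with $l<i$ involve only steps up to $s$. Therefore $\beta_{s'}\ge0$ for $s'>s$.

Let $\ell$ be the cut of $g_j$ at this query. It is stored, so $\ell(u_{s'})\le0$ for $s<s'\le t$. From (3.4) at step $s$ and (3.10),
$$V_s(\ell)+\langle\nabla\ell,\Delta\rangle\le3\varepsilon-\tfrac45N_s(\ell)+\tfrac12N_s(\ell)+\varepsilon\le4\varepsilon.$$
Applying (3.10) to $h$ gives
$$V_s(h)+\langle\nabla h,\Delta\rangle\ge-W+10W-\tfrac12W-\varepsilon>4\varepsilon.$$
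The two left-hand sides are $M_s$ times the values of $\ell$ and $h$ at the query. At that point $\ell=g_j\ge h$, which is a contradiction. So the burst misses $\lambda Y$.

*(d) Conclusion.* We have $\varepsilon/T\le\lambda\bar\rho_i\le1$, so the burst uses a scale $\sigma\in[\lambda\bar\rho_i,2\lambda\bar\rho_i)$. The body $(\lambda/\sigma)Y$ lies in the ball of radius $2d+4$. By (3.8), its volume is at least $(4d)^{-d}\exp(-G_i)$. The event $\mathcal E$ therefore forces
$$\exp(G_i)>2k_{i-1}\qquad(1\le i\le\min\{n,d\}).\tag{3.11}$$

Put $a=\log(2r/v)\ge0$. For $2\le i\le\min\{n,d\}$, (3.6) and (3.11) give $z_{i-1}\le a+G_i/2$. For $n<i\le d$ the same inequality holds because $\bar\rho_{i-1}\le2r$. Lemma 2.6, together with (3.11) for $i=1$, now yields
$$\log T<G_1\le\Gamma_da.$$
This is impossible if $d=1$ or $a=0$. In the remaining case $v=\varepsilon/\lambda\ge\gamma\varepsilon T/10$. Since $1/\theta_d=3/2+1/\Gamma_d$, (3.1) gives
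$$\frac{2r}v\le\frac{20}{\gamma\varepsilon}\,T^{-3/2}\le T^{1/\Gamma_d}.$$
Hence $\Gamma_da\le\log T$, which is again a contradiction. This proves (3.5). The same argument proves it at all earlier steps.

**Part 4: few steps contribute.** Fix a minorant $h\le g_j$ and put $W=N_t(h)$. The affine functions with gradient in $E_j$ form a space of dimension $d+1$. On this space consider the increasing norms
$$\|\ell\|_s=\varepsilon\|\nabla\ell\|+|\ell(x)|+\sum_{s'\le s}\omega_{s'}|\ell(u_{s'})|.$$
They satisfy $\|\ell\|_s\le(13/\varepsilon)\|\ell\|_0$. For minorants we also have $\|\ell\|_s\le N_s(\ell)$.

Split $\{1,\dots,t\}$, from left to right, into maximal intervals $[s_0,s_1]$ such that $\|\cdot\|_{s_1-1}\le2\|\cdot\|_{s_0-1}$. Let $\mathcal B\supseteq\mathcal B'$ be the unit balls of $\|\cdot\|_{s_0-1}$ for two consecutive intervals. By maximality, there is $\ell\in\mathcal B\setminus2\mathcal B'$. Then $\mathcal B$ contains the disjoint sets $\mathcal B'$ and $\frac23\ell+\frac13\mathcal B'$. The volume of the unit ball thus falls by a factor of at least $1+3^{-d-1}$ from each interval to the next. So the number $\Lambda$ of intervals is $O(L)$. Put
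$$\eta=\frac1{40(d+1)\Lambda}.$$

Fix one interval. Write $|||\cdot|||$ for $\|\cdot\|_{s_0-1}$, and let
$$\mu_s=\max_{|||\ell|||\le1}\omega_s|\ell(u_s)|.$$
By the choice of the interval, $\sum_{s_0\le s<s_1}\omega_s|\ell(u_s)|\le|||\ell|||$ for every $\ell$. Summing this over an Auerbach basis gives
$$\sum_{s_0\le s<s_1}\mu_s\le d+1.\tag{3.12}$$
Call a step $s$ of the interval *exceptional* if
$$h(u_s)>W/1000\qquad\text{and}\qquad\omega_sh(u_s)>\eta W\mu_s.$$

At an exceptional step, Step 2 uses some $\lambda$ with $8W\le\lambda h(u_s)<16W$. The cut $\ell_s$ of $g_j$ from that query satisfies
$$V_{s-1}(\ell_s)+\lambda\ell_s(u_s)\ge V_{s-1}(h)+\lambda h(u_s)\ge7W.$$
By (3.4) at step $s-1$,
$$\lambda\ell_s(u_s)\ge\tfrac45N_{s-1}(\ell_s)\ge\tfrac45|||\ell_s|||.$$
In particular $\ell_s\neq0$, and $\hat\ell_s=\ell_s/|||\ell_s|||$ satisfies
$$\omega_s\hat\ell_s(u_s)\ge\frac{\omega_sh(u_s)}{20W}>\frac{\eta\mu_s}{20}.$$

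For an earlier exceptional step $s'$ of the interval, $\hat\ell_{s'}(u_s)\le0$, because $\ell_{s'}$ is stored. Hence $|||\hat\ell_s-\hat\ell_{s'}|||>\eta/20$. By Lemma 2.4(3), the interval has at most $(1+40/\eta)^{d+1}$ exceptional steps.

We apply (3.5) to the exceptional steps and to the last step of each interval. For the other steps we use (3.12) and $\sum_s\omega_s\le6$. This gives
$$\sum_{s\le t}\omega_sh(u_s)^+\le\frac{6W}{1000}+\frac W{40}+\Lambda\big((1+40/\eta)^{d+1}+1\big)\gamma W.$$
The coefficient of $\gamma W$ is $O(L^{d+2})$, with a constant independent of $C_1,C_2,C_3$. For $C_1$ large, the right-hand side is at most $W/10$. This is (3.3), and the induction is complete. ∎

### 3.1. Corollaries

Repeating Algorithm 1 gives a complete method.

---

**Algorithm 2:** Approximating the minimum-norm solution of the SFPMOS (1.1)

**Step 0.** Set $x^{(0)}=P_C0$ and $i=0$.

**Step 1.** Run Algorithm 1 with $x=x^{(i)}$ and $\varepsilon=2^{-i}$, and query its output $x'$.

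**Step 2.** If $\operatorname{res}(x')\le2^{-i-1}$, set $x^{(i+1)}=x'$ and increase $i$ by one. In either case, go to **Step 1**.

---

**Corollary 3.3.** *On a normalized instance, for every $\varepsilon\in(0,1]$, Algorithm 2 produces an $\varepsilon$-solution after an expected number $O\big(\varepsilon^{-\theta_d}\log^{2d+7}(4m/\varepsilon)\big)$ of rounds.*

*Proof.* Lemma 2.3 gives $\operatorname{res}(x^{(0)})\le\|x^{(0)}-u^*\|\le1$. By Theorem 3.2, each value of $i$ requires at most two runs in expectation. Sum the bound of that theorem over $i<\lceil\log_2(1/\varepsilon)\rceil$. ∎

**Corollary 3.4.** *On a normalized instance, with probability one, all $x^{(i)}$ are defined and $x^{(i)}\to P_\Omega0$ strongly.*

*Proof.* Almost surely, every value of $i$ is completed. Then $x^{(i)}\in C$, $\|x^{(i)}\|\le\|u^*\|$ and $\operatorname{res}(x^{(i)})\le2^{-i}$. By weak lower semicontinuity, every weak cluster point lies in $\Omega$ and has norm at most $\|u^*\|$. It therefore equals $u^*$, and $x^{(i)}\rightharpoonup u^*$. Finally,
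$$\|x^{(i)}-u^*\|^2\le2\|u^*\|^2-2\langle x^{(i)},u^*\rangle\to0.\qquad∎$$

## 4. Worst-case Examples

We now show that the exponent $\theta_d$ cannot be lowered. The notation introduced in Sect. 3 is not used here.

**Theorem 4.1.** *For each $d\ge2$ there are $c_d,\varepsilon_d>0$ with the following property. Let $0<\varepsilon\le\varepsilon_d$, and consider any randomized common-point method that uses at most $c_d\varepsilon^{-\theta_d}$ rounds. Then there is a normalized instance with $C=H$ and $m\le\varepsilon^{-33d}$ on which the method returns an $\varepsilon$-solution with probability at most $1/10$. The queries may be answered with the subgradients of least norm.*

A solution of the instance below has to follow a hidden path through random tables. Each table entry affects its constraint function only inside a narrow cone. A single point $u$ reaches few of these cones for the later part of the path.

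**Example 4.2.** *Parameters.* Let $p=1$ if $d=2$ and $p=2$ otherwise, and put $n=d-p$. Let $A$ be a large integer power of $2^{2^d}$. Define
$$k_i=A^{\Gamma_{d-i}}\quad(0\le i<n),\qquad k_n=1,\qquad T=k_0,\qquad\rho_i=\sqrt{k_i}\quad(1\le i\le n).$$
The $k_i$ are decreasing powers of two. They satisfy
$$k_{i-1}=(A\rho_i)^p\prod_{i<l\le n}\frac{\rho_i}{\rho_l}\qquad(1\le i\le n).\tag{4.1}$$
For $i=n$ this says $k_{n-1}=A^p$. The other cases follow by downward induction, since (1.5) gives $k_{i-1}/k_i=(k_i/k_{i+1})^{(d-i)/2}$.

With a small constant $c_0=c_0(d)\in(0,1/(3n)]$, put
$$\kappa=\frac{c_0}A,\qquad\delta=\frac\kappa{12T},\qquad D=T^9,\qquad N=T^{32},\qquad C=H=\mathbb R^D.$$
For $n<l\le d$, put $\rho_l=\kappa$.

*Tables.* There are stages $t=0,\dots,T$, and we write $t_i=k_i\lfloor t/k_i\rfloor$. An *address* is an element $\alpha\in[N]^n$, where $[N]=\{1,\dots,N\}$. For $b\in[N]$, the address $\alpha\oplus_tb$ is obtained from $\alpha$ by setting $\alpha_i=b$ for every $i$ such that $k_i$ divides $t+1$. The last coordinate is always replaced.

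For $t<T$, let the table entries $X_t(\alpha)$ be independent and uniform in $[N]$. The *true addresses* are
$$\alpha^0=(1,\dots,1),\qquad\alpha^{t+1}=\alpha^t\oplus_tX_t(\alpha^t).$$

*Operators.* Independently of the tables, draw mutually independent Gaussian vectors with mean zero and covariance $I/D$, indexed as follows.

- There is one vector for each tuple $(i,t_i,\alpha_1,\dots,\alpha_i)$ with $1\le i\le n$. We denote it by $c_t^i(\alpha)$.
- There is one vector $w_t^l(\alpha)$ for each triple $(l,t,\alpha)$ with $n<l\le d$.

There is one output for each triple $(t,\alpha,b)$. Its operator sends $u$ to the vector $y\in\mathbb R^d$ with
$$y_l=\begin{cases}\langle c_t^l(\alpha),u\rangle,&l<n,\\ \langle c_t^n(\alpha)-c_{t+1}^n(\alpha\oplus_tb),u\rangle,&l=n,\\ \langle w_t^l(\alpha),u\rangle,&l>n.\end{cases}$$
For $t=T$ the subtracted vector is omitted. These operators do not depend on the tables.

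*Constraint functions.* Let $\mu(y)$ be the maximum of the numbers
$$|y_l|\quad(n<l\le d)\qquad\text{and}\qquad2n\kappa\Big(\frac{y_i}{\rho_i}-\frac{y_{i-1}}{\rho_{i-1}}\Big)\quad(2\le i\le n).$$
The function of the output $(t,\alpha,b)$ is
$$q(y)=\begin{cases}\max\{\mu(y),\ \kappa y_n-\delta\}-\delta,&\text{if }t<T\text{ and }b=X_t(\alpha),\\ \mu(y)-\delta,&\text{otherwise.}\end{cases}\tag{4.2}$$
One further output imposes $1-\langle c_0^n(\alpha^0),u\rangle-\delta\le0$. All these functions are convex and 1-Lipschitz in $y$, and $m\le T^{33d}$.

We call $(t,\alpha^t,X_t(\alpha^t))$ the *true output* of stage $t<T$. The true output of stage $T$ is $(T,\alpha^T,1)$. An output $(t,\alpha,b)$ is *exposed* at $u$ if $\kappa y_n-\delta\ge\mu(y)$. If it is not exposed, its function equals $\mu-\delta$ in a neighborhood of $y$.

**Lemma 4.3.** *In Example 4.2, let $A$ be large.*

*(1) With probability at least $9/10$, all operators have norm at most 2 and there is a solution of norm at most $R=\sqrt{3nT}$.*

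*(2) Every $\delta$-solution exposes the true output of stage $T$.*

*Proof.* (1) There are $T^{O(1)}$ Gaussian vectors. An entry of their Gram matrix differs from the corresponding entry of the identity by more than $T^{-4}$ with probability at most $2\exp(-cT)$, for an absolute $c>0$. So, with probability at least $9/10$, no entry does. The operator bound then follows.

Let $u$ be the sum of the distinct vectors $\rho_ic_t^i(\alpha^t)$, for $1\le i\le n$ and $0\le t\le T$. Level $i$ contributes $T/k_i+1$ terms. Hence both the sum of the coefficients and the sum of their squares are at most $2nT$, and $\|u\|\le R$.

Consider the output $(t,\alpha,b)$ at $u$. Up to errors $O(T^{-3})$, we have $y_l=0$ for $l>n$, and
$$\frac{y_i}{\rho_i}=\mathbf 1[\alpha_l=\alpha_l^t\text{ for all }l\le i]\quad(i<n),$$
$$y_n=\mathbf 1[\alpha=\alpha^t]-\mathbf 1[t<T\text{ and }\alpha\oplus_tb=\alpha^{t+1}].$$
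These ideal values of $y_i/\rho_i$, $1\le i\le n$, are nonincreasing in $i$. If $b=X_t(\alpha)$, the ideal value of $y_n$ is at most 0. Since $\delta\ge c_0/(12T^2)$, the point $u$ satisfies every constraint when $A$ is large.

(2) Let $u$ be a $\delta$-solution and put $a_t=\langle c_t^n(\alpha^t),u\rangle$. Then $a_0\ge1-2\delta$. The true outputs give $a_t-a_{t+1}\le3\delta/\kappa=1/(4T)$. Thus $a_T\ge1/2$. At the true output of stage $T$ we obtain
$$\kappa y_n-\delta\ge\kappa/2-\delta\ge2\delta\ge\mu(y).\qquad∎$$

**Lemma 4.4.** *In Example 4.2, let $0\le s<t\le T$, and let $i\in\{1,\dots,n\}$ be the least index with $t_i>s$. Let $U\in H$ be a function of the Gaussian vectors, of an independent random seed, and of all table entries except $X_s(\alpha^s)$. Then, for large $A$,*
$$\mathbb P(U\text{ exposes the true output of stage }t)\le\frac{C'c_0^p}{k_{i-1}}+\frac1{T^2},$$
*where $C'$ depends only on $d$.*

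*Proof.* Suppose that an output is exposed. Then $y_n>0$ and $|y_l|<\kappa y_n$ for $l>n$. Also $y_l/\rho_l\le y_{l'}/\rho_{l'}+y_n/2$ whenever $l'\le l\le n$. Taking $l=n$ gives $y_{l'}/\rho_{l'}\ge y_n/2$. Consequently
$$y_i>0\qquad\text{and}\qquad|y_l|\le2\frac{\rho_l}{\rho_i}\,y_i\quad(i<l\le d).\tag{4.3}$$

For a fixed output and a fixed $u\ne0$, the coordinates $y_i,\dots,y_d$ are independent centered Gaussians. Their variances agree within a factor of 2. Conditioning on $y_i$ and using (4.1), we find that (4.3) has probability at most
$$\pi:=C'\prod_{i<l\le d}\frac{\rho_l}{\rho_i}=\frac{C'c_0^p}{k_{i-1}}.$$
Since $U$ may depend on the Gaussian vectors, we need a version of this bound that is uniform in $u$.

Condition on the tables before stage $s$. These determine $\alpha^s$. For $b\in[N]$, let $o(b)$ be the output that would be true at stage $t$ if $X_s(\alpha^s)=b$. Partition $[N]$ into groups of size $G=T^{14}$, and fix one group.

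The $G$ paths belonging to this group have distinct last address coordinates at stage $s+1$. As long as these coordinates are distinct, the paths read different table entries, so their next values are independent and uniform. They therefore stay distinct at all later stages, except with probability at most $TG^2/N=T^{-3}$. This event depends only on the tables.

On this event, the $i$th address coordinates at stage $t$ are also distinct, because they equal the last coordinates at stage $t_i>s$. Thus rows $i,\dots,d$ of the $G$ outputs $o(b)$ use disjoint sets of Gaussian vectors. These tuples of rows are independent and identically distributed.

For each $u$, condition (4.3) defines an intersection of at most $2d$ half-spaces in the space of such tuples. Lemma 2.5(2) gives
$$\mathbb E\sup_{u\in H}\frac{\#\{b\text{ in the group}:u\text{ exposes }o(b)\}}G\le\pi+O\big(\sqrt{D/G}\big)+T^{-3}\le\pi+T^{-2}.$$

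Finally, $X_s(\alpha^s)$ is uniform in $[N]$. It is independent of $U$, of the Gaussian vectors and of the family $(o(b))_b$, taken together. Averaging over the groups proves the lemma. ∎

*Proof of Theorem 4.1.* For fixed $s$, at most $k_{i-1}$ stages $t$ give the index $i$ in Lemma 4.4. The stage $t=T$ gives $i=1$. Take $c_0$ small and then $A$ large. For every $s<T$ and every $U$ as in that lemma,
$$\sum_{t>s}\mathbb P(U\text{ exposes the true output of stage }t)\le\frac1{50},\tag{4.4}$$
$$\mathbb P(U\text{ exposes the true output of stage }T)\le\frac1{50T}.\tag{4.5}$$

Run a method on Example 4.2. Count its output as its last query, and suppose that it makes $\tau=T/2$ queries in all. Define stages $s_1<s_2<\cdots$ as follows. Put $s_1=0$. Let $s_{r+1}$ be the least integer $s>s_r$ such that either $s\ge T$, or none of the first $r$ queries exposed the true output of stage $s$.

For each $s<T$, consider a modified run with the same seed, in which the true output of stage $s$ has the function $\mu-\delta$. Define the sequence $(s_r)$ for this run, treating stage $s$ as never exposed. Let $U_s$ be the $r$th query of this run if $s_r=s$ for some $r\le\tau$, and let $U_s=0$ otherwise.

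The modified instance does not depend on $X_s(\alpha^s)$. Whether $s_r=s$ depends only on the queries and on the true outputs of earlier stages. Hence (4.4) and (4.5) apply to $U_s$.

Suppose that $s_r=s<T$ in the original run. Then the first $r-1$ queries did not expose the true output of stage $s$. The two runs received the same answers to these queries. So the $r$th query of the original run is $U_s$.

Let $Y$ count the pairs $(r,t)$ with $r\le\tau$ and $s_r<t<T$ such that query $r$ exposes the true output of stage $t$. Summing (4.4) over $s$ gives $\mathbb EY\le T/50$. Every stage skipped by $s_1,\dots,s_\tau$ is counted in $Y$, so $s_\tau\le\tau-1+Y$. Markov's inequality gives
$$\mathbb P(s_\tau\ge T)\le\frac1{25}.$$

If $s_\tau<T$, the output is one of $U_0,\dots,U_{T-1}$. By Lemma 4.3(2) and (4.5), the method returns a $\delta$-solution with probability at most $1/25+1/50=0.06$. Conditional on the event of Lemma 4.3(1), this probability is below $1/10$. Some fixed instance in that event therefore has success probability below $1/10$.

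To normalize, substitute $u=Ru'$, replace each $F_j$ by $F_j/2$, and replace $q_j(y)$ by $q_j(2Ry)/(2R)$. This change is fixed in advance, and it turns common-point methods into common-point methods. The tolerance becomes
$$\frac\delta{2R}=c'A^{-1}T^{-3/2}=c'T^{-1/\theta_d},$$
where $c'\in(0,1)$ depends only on $d$.

Given a small $\varepsilon$, choose the largest admissible $A$ for which this tolerance is at least $\varepsilon$. Consecutive admissible values of $T$ have a fixed ratio, so $T$ is at least a constant times $\varepsilon^{-\theta_d}$. Also $T\le1/\varepsilon$, so $m\le\varepsilon^{-33d}$. ∎

**Remark 4.5.** The common linearization point is what makes Example 4.2 hard. If each $q_j$ could be evaluated at a point of its own, one evaluation of each at $(\rho_1,\dots,\rho_n,0,\dots,0)$ would reveal all the tables. Theorem 4.1 applies to (1.4) with $C=H$, for every choice of its parameters. It continues to apply if inertial terms or any number of stored half-spaces are added.
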